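\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}_\nu}
\newcommand{\cM}{\mathcal{M}_\nu}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}

\title{An elementary proof of the central limit theorem\\
for reaction estimation under small diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

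\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Gaudlitz and Rei\ss{} for
the maximum-likelihood estimator of the reaction intensity in a semi-linear
stochastic partial differential equation (SPDE) with vanishing diffusivity. By
Gronwall's inequality, the square root of the observed Fisher information is a
Lipschitz function of the solution to the linear equation. A Gaussian rotation
argument then shows that its variance stays bounded. The convergence rate
follows from a pathwise comparison with the same linear solution. No Malliavin
calculus and no Green function are involved, and the theorem extends to all
Lipschitz reaction terms on a Hilbert space.

\medskip\noindent
\emph{MSC2020:} 60H15, 62F12.\\
\emph{Keywords:} Maximum likelihood estimation, Observed Fisher information,
Gaussian concentration, Fractional heat equation.
\end{abstract}

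\section{Introduction}\label{sec:intro}

\subsection{Overview}

Asymptotic normality of a drift estimator usually rests on a law of large
numbers for the observed Fisher information. For a non-linear SPDE observed over
a fixed time interval, ergodicity in time cannot supply such a law. We study
this problem for the equation
\begin{equation}\label{eq:SPDE}
 \dd X_t=\nu AX_t\,\dd t+\vartheta F(X_t)\,\dd t+B\,\dd W_t,\qquad t\in[0,T],
\end{equation}
where the reaction intensity $\vartheta\in\mathbb R$ is unknown and the
diffusivity $\nu>0$ tends to zero.

Gaudlitz and Rei\ss{} \cite{GR} showed that $\vartheta$ can be recovered in this
limit. Their main result, Theorem~2.3, is a central limit theorem (CLT) for the
maximum-likelihood estimator, together with its rate. They bound the variance of
the observed Fisher information $\cI$ by the Poincar\'e inequality on Wiener
space. This requires a random field solution, an equation for the Malliavin
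derivatives of its point values, and a Picard scheme for that equation, which is
shown to be uniformly bounded and convergent. For the rate they show that the
linear part of $X$ dominates the non-linear part on a short time interval. The
later works \cite{G,AG} obtain the finer concentration bounds needed in
non-parametric estimation, by means of the Clark--Ocone formula and density
estimates. We are not aware of an earlier proof of the CLT without Malliavin
calculus.

Our starting point is that the solution need not be differentiated at all. The
functional $\cI$ is quadratic, but $\cI^{1/2}$ is a globally Lipschitz function
of the solution to the linear equation, uniformly in $\nu$. As $\nu\to0$, the
norm of this linear solution explodes, while its variance in each single
direction stays bounded. The variance of a Lipschitz function of a Gaussian
vector is controlled by the directional variances alone, so that
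$\sup_\nu\Var(\cI^{1/2})<\infty$. This is all the CLT needs. For the rate, we
use the equation to express the linear part through $X$. The lower bound on
$\cI$ then reduces to the triangle inequality, on the whole interval $[0,T]$.

The tools are classical. Transferring Gaussian concentration through a Lipschitz
solution map is a known method for transportation inequalities, see Lemma~2.1 of
\cite{DGW} and, closest to our use, Section~2.1 of \cite{Riedel}. Such
inequalities for SPDEs are proved in \cite{WZ,KS}. Passing to a square root is a
textbook device for $\chi^2$-variables (Section~2.3 of \cite{Wain}), and the
rotation argument is due to Maurey and Pisier \cite{Pisier}. From \cite{GR} we
keep the estimator, the reduction to two claims about $\cI$, and the idea of
comparing $X$ with its linear part, which they take from \cite{DPD}. Our
contribution is the proof of these two claims. It relies on no result of the
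works just cited: we use only basic It\^o calculus and standard inequalities.

Subsection~\ref{sub:setting} fixes the assumptions. Section~\ref{sec:main}
states the theorem and derives it from three short lemmas. The lemmas of both
sections are proved in Appendices~\ref{app:A} and~\ref{app:B}.
Appendix~\ref{app:C} contains the Gaussian variance bound and the martingale
CLT, both with proof.

\subsection{Setting and guiding example}\label{sub:setting}

All limits refer to $\nu\to0$, with the other data of \eqref{eq:SPDE} fixed. As
in \cite{GR}, $a(\nu)\sim b(\nu)$ means that $a/b$ is bounded away from zero and
infinity for small $\nu$.

Let $\cH$ be a real, separable, infinite-dimensional Hilbert space. The operator
$A$ generates a strongly continuous contraction semi-group $(S_t)_{t\ge0}$ on
$\cH$, the linear operator $B$ is bounded with bounded inverse, and
$F\colon\cH\to\cH$ is continuous. The process $W$ is a cylindrical
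$(\mathcal F_t)$-Brownian motion on $\cH$. The initial value $X_0$ is
$\mathcal F_0$-measurable, hence independent of $W$, and
$\E[\|X_0\|^2]<\infty$. The rate will be expressed through the Hilbert--Schmidt
norm of the semi-group, via
\[
 \varphi(\nu):=\int_0^T\|S_{\nu t}\|_{\HS}^2\,\dd t .
\]

\begin{assumption}\label{as:sol}
For each $\nu>0$ we have $\varphi(\nu)<\infty$, and $X$ is an adapted weak
solution of \eqref{eq:SPDE} with continuous paths in $\cH$ such that
\begin{equation}\label{eq:mild}
 X_t=Y_t+Z_t+\vartheta\int_0^tS_{\nu(t-s)}F(X_s)\,\dd s,\qquad t\in[0,T],
\end{equation}
where $Y_t:=S_{\nu t}X_0$ and $Z_t:=\int_0^tS_{\nu(t-s)}B\,\dd W_s$.
\end{assumption}

The next condition is used for the CLT, and the one after it for the rate.

\begin{assumption}\label{as:lip}
$F$ is Lipschitz continuous, with constant $L_F$.
\end{assumption}

\begin{assumption}\label{as:growth}
For some $0<d\le D<\infty$ and all $z\in\cH$ we have
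$d\|z\|\le\|F(z)\|\le D(\|z\|+1)$.
\end{assumption}

\begin{remark}\label{rem:compare}
The standing hypotheses of \cite{GR}, where $\cH=L^2(\Lambda)$, imply ours.
Their Assumption~1.6 implies their Assumption~1.1 and thus our
Assumption~\ref{as:sol}; note that $\varphi(\nu)<\infty$ is just the condition
for $Z$ to exist in $\cH$. It also prescribes $F(z)=f\circ z$ with $f'$ bounded,
which gives Assumption~\ref{as:lip}. Their Assumption~1.8 is our
Assumption~\ref{as:growth}. Their conditions on the Green function, on the form
of $B$ and on Malliavin derivatives are not needed.
\end{remark}

\begin{example}[Fractional heat equation]
As in \cite{GR}, take $\cH=L^2((0,l))$ and $A=-(-\Delta)^{\alpha/2}$ with
Dirichlet boundary conditions and $\alpha\in(1,2]$. The eigenvalues of $-A$ are
$(k\pi/l)^\alpha$, whence
$\varphi(\nu)\sim\sum_{k\ge1}\min(1,(\nu k^\alpha)^{-1})\sim\nu^{-1/\alpha}$.
For $F(z)=f\circ z$ with any Lipschitz function $f$, Assumptions~\ref{as:sol}
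and~\ref{as:lip} hold (see Chapter~7 of \cite{DPZ} for well-posedness).
Assumption~\ref{as:growth} holds if also $|f(y)|\ge d|y|$ for all $y$.
\end{example}

We regard $X$, $Y$ and $Z$ as random elements of the path space
$\cE:=L^2([0,T],\cH)$. The following lemma contains all that we need to know
about the linear part $Y+Z$.

\begin{lemma}\label{lem:linear}
Grant Assumption~\ref{as:sol}. Then $Z$ is a centred Gaussian element of $\cE$,
independent of $Y$, and for all $v\in\cE$
\[
 \E[\|Y\|_\cE^2]\le T\,\E[\|X_0\|^2],\qquad
 \E[\langle Z,v\rangle_\cE^2]\le\tfrac12T^2\|B\|^2\|v\|_\cE^2,\qquad
 \E[\|Z\|_\cE^2]\sim\varphi(\nu)\to\infty .
\]
\end{lemma}

\section{Main results}\label{sec:main}

We recall the estimator, state its limit theorem and then go through the steps
of the proof.

\subsection{The estimator and the CLT}

Write $h_t:=B^{-1}F(X_t)$ and
\[
 \cI:=\int_0^T\|h_t\|^2\,\dd t,\qquad \cM:=\int_0^T\langle h_t,\dd W_t\rangle .
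\]
Let $(u_k)$ be an orthonormal basis of $\cH$ with
$v_k:=(B^{-1})^*u_k\in\operatorname{dom}(A^*)$. The maximum-likelihood estimator
of \cite{GR} is
\[
 \hat\vartheta_\nu:=\frac1{\cI}\sum_{k\ge1}\int_0^T\langle h_t,u_k\rangle
 \big(\dd\langle X_t,v_k\rangle-\nu\langle X_t,A^*v_k\rangle\,\dd t\big),
\]
with an arbitrary value on $\{\cI=0\}$. By the definition of a weak solution,
the integrator in parentheses equals
$\vartheta\langle h_t,u_k\rangle\,\dd t+\langle u_k,\dd W_t\rangle$. Since
$\sum_{k>n}\int_0^T\langle h_t,u_k\rangle^2\,\dd t\to0$ almost surely as
$n\to\infty$, the series converges in probability to $\vartheta\cI+\cM$. Thus
\begin{equation}\label{eq:error}
 \hat\vartheta_\nu-\vartheta=\cM/\cI\qquad\text{on }\{\cI>0\}.
\end{equation}

\begin{theorem}\label{thm:main}
Grant Assumption~\ref{as:sol}.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:lip}, $\E[\cI]$ is finite. If moreover
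$\E[\cI]\to\infty$, then
\[
 \E[\cI]^{1/2}(\hat\vartheta_\nu-\vartheta)\xrightarrow{d}N(0,1).
\]
\item[(ii)] Assumption~\ref{as:growth} implies
$\E[\cI]\sim\varphi(\nu)\to\infty$.
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:compare}, this contains Theorem~2.3 of \cite{GR}. Their
confidence intervals follow from the studentised version.

\begin{corollary}\label{cor:student}
Under Assumptions~\ref{as:sol} and~\ref{as:lip}, $\E[\cI]\to\infty$ implies
$\cI^{1/2}(\hat\vartheta_\nu-\vartheta)\xrightarrow{d}N(0,1)$.
\end{corollary}

\begin{example}[continued]
Every Lipschitz function $f$ with $|f(y)|\ge d|y|$ yields a CLT at the rate
$\nu^{1/(2\alpha)}$. This includes non-differentiable reactions such as
$f(y)=|y|$.
\end{example}

\subsection{Major steps in the proof}

In view of \eqref{eq:error} and the martingale CLT, two facts about $\cI$ have
to be shown.

\begin{claim}\label{claim:1}
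Under Assumption~\ref{as:lip}, $\E[\cI]$ is finite, and $\E[\cI]\to\infty$
implies $\cI/\E[\cI]\xrightarrow{\Prob}1$.
\end{claim}

\begin{claim}\label{claim:2}
Under Assumption~\ref{as:growth}, $\E[\cI]$ has the exact order $\varphi(\nu)$.
\end{claim}

Under either assumption $F$ grows at most linearly, so it acts on $\cE$
pointwise in time. For $x\in\cE$ define
\[
 U(x)_t:=x_t-\vartheta\int_0^tS_{\nu(t-s)}F(x_s)\,\dd s,\qquad
 r(x):=\|B^{-1}F(x)\|_\cE .
\]
The maps $U\colon\cE\to\cE$ and $r\colon\cE\to[0,\infty)$ are deterministic, and
by \eqref{eq:mild}
\begin{equation}\label{eq:key}
 U(X)=Y+Z,\qquad r(X)=\cI^{1/2}.
\end{equation}
We obtain Claim~\ref{claim:1} by comparing the increments of $r$ and $U$, and
Claim~\ref{claim:2} by comparing their sizes.

\subsubsection{Lipschitz dependence on the linear part}

\begin{lemma}\label{lem:lip}
Grant Assumptions~\ref{as:sol} and~\ref{as:lip}, and put
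$L:=\|B^{-1}\|L_Fe^{|\vartheta|L_FT}$. For every $\nu>0$ there is a
deterministic $L$-Lipschitz function $g\colon\cE\to\mathbb R$ with
$\cI^{1/2}=g(Y+Z)$.
\end{lemma}

Neither $L$ nor the first two bounds of Lemma~\ref{lem:linear} depend on $\nu$.
This leads to a uniform variance bound.

\begin{lemma}\label{lem:var}
Grant Assumptions~\ref{as:sol} and~\ref{as:lip}. For every $\nu>0$ we have
$\E[\cI]<\infty$ and
\[
 \Var(\cI^{1/2})\le L^2\big(T^2\|B\|^2+T\,\E[\|X_0\|^2]\big).
\]
Claim~\ref{claim:1} follows.
\end{lemma}

\subsubsection{Pathwise comparison with the linear part}

\begin{lemma}\label{lem:size}
Grant Assumptions~\ref{as:sol} and~\ref{as:growth}. For every $\nu>0$, almost
surely,
\[
 \frac{\|Y+Z\|_\cE}{(d^{-1}+|\vartheta|T)\|B\|}\le\cI^{1/2}
 \le\|B^{-1}\|De^{|\vartheta|DT}\big(\sqrt T+\|Y+Z\|_\cE\big).
\]
Claim~\ref{claim:2} follows.
\end{lemma}

\subsubsection{Proof of the theorem and its corollary}

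\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:student}]
Suppose that Assumption~\ref{as:lip} holds. Then $\E[\cI]<\infty$ by
Lemma~\ref{lem:var}. If $\E[\cI]\to\infty$, the same lemma shows that the
continuous martingales
$N_t:=\E[\cI]^{-1/2}\int_0^t\langle h_s,\dd W_s\rangle$ have quadratic variation
$[N]_T=\cI/\E[\cI]\xrightarrow{\Prob}1$. Hence $\Prob(\cI=0)\to0$, and
$N_T\xrightarrow{d}N(0,1)$ by Lemma~\ref{lem:mart}. On $\{\cI>0\}$,
identity~\eqref{eq:error} gives
\[
 \E[\cI]^{1/2}(\hat\vartheta_\nu-\vartheta)=\frac{N_T}{[N]_T},\qquad
 \cI^{1/2}(\hat\vartheta_\nu-\vartheta)=\frac{N_T}{[N]_T^{1/2}} .
\]
Slutsky's lemma yields part (i) and the corollary. Part (ii) is contained in
Lemmas~\ref{lem:size} and~\ref{lem:linear}.
\end{proof}

\appendix

\section{Proofs for Section \ref{sec:intro}}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Independence holds because $Y$ is a function of $X_0$ and $Z$ is a function of
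$W$. The bound on $Y$ follows from $\|S_t\|\le1$. The variable
$\langle Z,v\rangle_\cE=\int_0^T\langle Z_t,v_t\rangle\,\dd t$ lies in the closed
linear span of the Wiener integrals of $W$, so it is centred Gaussian. It\^o's
isometry gives $\E[\langle Z_t,v_t\rangle^2]\le t\|B\|^2\|v_t\|^2$. By the
Minkowski and Cauchy--Schwarz inequalities,
\[
 \E[\langle Z,v\rangle_\cE^2]^{1/2}\le\|B\|\int_0^T\sqrt t\,\|v_t\|\,\dd t
 \le\frac{T\|B\|}{\sqrt2}\|v\|_\cE .
\]
Next, $\E[\|Z\|_\cE^2]=\int_0^T\int_0^t\|S_{\nu s}B\|_{\HS}^2\,\dd s\,\dd t$. By
contractivity, $s\mapsto\|S_{\nu s}\|_{\HS}^2$ is non-increasing, so its integral
over $[0,t]$ lies between $(t/T)\varphi(\nu)$ and $\varphi(\nu)$. Therefore
\[
 \tfrac12T\|B^{-1}\|^{-2}\varphi(\nu)\le\E[\|Z\|_\cE^2]
 \le T\|B\|^2\varphi(\nu)<\infty .
\]
Finally, $\varphi(\nu)=\sum_k\int_0^T\|S_{\nu t}e_k\|^2\,\dd t$ for an
orthonormal basis $(e_k)$. Each of the infinitely many summands tends to $T$, so
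$\varphi(\nu)\to\infty$.
\end{proof}

\section{Proofs for Section \ref{sec:main}}\label{app:B}

We use Gronwall's inequality in the following form. For non-negative
$a,b\in L^2([0,T])$ and $c\ge0$,
\begin{equation}\label{eq:gronwall}
 a(t)\le b(t)+c\int_0^ta(s)\,\dd s\quad\text{a.e.}\qquad\Longrightarrow\qquad
 \|a\|_{L^2}\le e^{cT}\|b\|_{L^2}.
\end{equation}
Indeed, the usual form gives $a(t)\le b(t)+\int_0^tce^{c(t-s)}b(s)\,\dd s$, and
the convolution kernel has $L^1([0,T])$-norm $e^{cT}-1$.

\subsection{Lipschitz dependence on the linear part}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
For $x,x'\in\cE$ and almost every $t$, the definition of $U$ gives
\[
 \|x_t-x'_t\|\le\|U(x)_t-U(x')_t\|+|\vartheta|L_F\int_0^t\|x_s-x'_s\|\,\dd s .
\]
By \eqref{eq:gronwall},
\begin{equation}\label{eq:rU}
 |r(x)-r(x')|\le\|B^{-1}\|L_F\|x-x'\|_\cE\le L\|U(x)-U(x')\|_\cE .
\end{equation}
Following McShane's extension formula \cite{McShane}, set
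\[
 g(z):=\inf_{x\in\cE}\big\{r(x)+L\|z-U(x)\|_\cE\big\},\qquad z\in\cE .
\]
As an infimum of non-negative $L$-Lipschitz functions, $g$ is $L$-Lipschitz. For
$z=U(x')$ the infimum is attained at $x=x'$, by \eqref{eq:rU}. Thus
$g\circ U=r$, and \eqref{eq:key} gives $g(Y+Z)=\cI^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Since $Y+Z$ is square-integrable, so is $\cI^{1/2}=g(Y+Z)$. Fix $y\in\cE$. By
Lemma~\ref{lem:linear}, we may apply Lemma~\ref{lem:gauss} to $g(y+\cdot)$ with
$\kappa^2=T^2\|B\|^2/2$, and obtain $\Var(g(y+Z))\le L^2T^2\|B\|^2$. The mean
$m(y):=\E[g(y+Z)]$ is $L$-Lipschitz in $y$. As $Y$ and $Z$ are independent,
\begin{align*}
 \Var(\cI^{1/2})&=\E\big[\Var(\cI^{1/2}\mid Y)\big]+\Var(m(Y))\\
 &\le L^2T^2\|B\|^2+\E\big[(m(Y)-m(0))^2\big]
 \le L^2T^2\|B\|^2+L^2T\,\E[\|X_0\|^2].
\end{align*}
Now let $\E[\cI]\to\infty$ and put $R:=(\cI/\E[\cI])^{1/2}$. Then $\E[R^2]=1$
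and $\Var(R)\to0$. Since $R\ge0$, it follows that
$\E[R]=(1-\Var(R))^{1/2}\to1$. Hence $R\xrightarrow{\Prob}1$, which proves
Claim~\ref{claim:1}.
\end{proof}

\subsection{Pathwise comparison with the linear part}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The integral in \eqref{eq:mild} has $\cH$-norm at most $\sqrt T\|F(X)\|_\cE$ at
each time. Together with $d\|X_t\|\le\|F(X_t)\|$, this gives the lower bound:
\[
 \|Y+Z\|_\cE=\|U(X)\|_\cE\le\|X\|_\cE+|\vartheta|T\|F(X)\|_\cE
 \le(d^{-1}+|\vartheta|T)\|B\|\,\cI^{1/2}.
\]
For the upper bound, \eqref{eq:mild} and the linear growth of $F$ give
\[
 \|F(X_t)\|\le D\big(1+\|Y_t+Z_t\|\big)+|\vartheta|D\int_0^t\|F(X_s)\|\,\dd s .
\]
Apply \eqref{eq:gronwall} and use $\cI^{1/2}\le\|B^{-1}\|\|F(X)\|_\cE$. To get
Claim~\ref{claim:2}, square both bounds and take expectations, noting that
$\E[\|Y+Z\|_\cE^2]=\E[\|Y\|_\cE^2]+\E[\|Z\|_\cE^2]\sim\varphi(\nu)\to\infty$ by
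Lemma~\ref{lem:linear}.
\end{proof}

\section{Technical tools}\label{app:C}

Both lemmas are classical, and we prove them only to keep the argument
self-contained. The first proof is that of Maurey and Pisier \cite{Pisier}. For
general versions of the second lemma see Chapter~5 of \cite{LS}.

\begin{lemma}\label{lem:gauss}
Let $Z$ be a square-integrable centred Gaussian element of a separable Hilbert
space, with $\E[\langle Z,v\rangle^2]\le\kappa^2\|v\|^2$ for all $v$. Then
$\Var(g(Z))\le\frac{\pi^2}8\kappa^2L^2$ for every real-valued $L$-Lipschitz
function $g$.
\end{lemma}

\begin{proof}
Suppose first that the space is finite-dimensional and $g$ is smooth. Take an
independent copy $Z'$ of $Z$, and put $V_a:=Z\cos a+Z'\sin a$ and
$\dot V_a:=-Z\sin a+Z'\cos a$. Comparing covariances shows that $(V_a,\dot V_a)$
has the law of $(Z,Z')$. Conditioning on $V_a$ therefore gives
$\E[\langle\nabla g(V_a),\dot V_a\rangle^2]\le\kappa^2L^2$. By the
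Cauchy--Schwarz inequality,
\[
 2\Var(g(Z))=\E\big[(g(Z')-g(Z))^2\big]
 =\E\Big[\Big(\int_0^{\pi/2}\langle\nabla g(V_a),\dot V_a\rangle\,\dd a\Big)^2\Big]
 \le\frac{\pi^2}4\kappa^2L^2 .
\]
Mollification approximates any $L$-Lipschitz $g$ uniformly by smooth
$L$-Lipschitz functions, so smoothness can be dropped. In infinite dimension,
apply the result to $\Pi_nZ$, where $\Pi_n$ projects onto the span of the first
$n$ vectors of an orthonormal basis, and use
$\E[(g(Z)-g(\Pi_nZ))^2]\le L^2\E[\|Z-\Pi_nZ\|^2]\to0$ as $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $N=N^\nu$ be continuous local martingales on $[0,T]$ with $N_0=0$ and
$[N]_T\xrightarrow{\Prob}1$. Then $N_T\xrightarrow{d}N(0,1)$.
\end{lemma}

\begin{proof}
Let $\tau:=T\wedge\inf\{t:[N]_t\ge2\}$, so that $[N]_\tau=[N]_T\wedge2$ and
$\Prob(\tau<T)\to0$. For $u\in\mathbb R$, It\^o's formula shows that
$\exp(iuN_{t\wedge\tau}+u^2[N]_{t\wedge\tau}/2)$ is a local martingale. It is
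bounded, so it has mean one. By bounded convergence,
\[
 \big|e^{u^2/2}\,\E[e^{iuN_\tau}]-1\big|
 \le\E\big[|e^{u^2/2}-e^{u^2[N]_\tau/2}|\big]\to0 .
\]
Hence $N_\tau$, and with it $N_T$, converges in distribution to $N(0,1)$.
\end{proof}

\end{document}
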